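# Efficiency and Stability Limits of Coordinate-Free Algorithms for Learning Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a rotation of $\mathbb R^n$ can be learned from noiseless pairs with independent, uniformly random inputs. The learner is assumed to be coordinate-free and to store only its estimate in $SO(n)$ and data that do not depend on coordinates. It may be randomized. The answer depends on the parity of $n$. For even $n\ge4$, the minimax expected number of pairs needed for Frobenius error $\varepsilon\le1$ is $\Theta(n\log(n/\varepsilon))$. For even $n\ge6$ it is $(n-2)(\log(1/\varepsilon)+O(\log n))$, which the update of Arora and Sethares attains with a greedy step size and a random start. For odd $n$, a learner of the same kind is exact after $n-1$ pairs, but it is not stable. For odd $n\ge5$, every such learner that becomes exact must, almost surely, first visit a rotation as far from the target as possible.

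## 1 Introduction

In online learning of rotations, an estimate of an unknown $R_*\in SO(n)$ is revised each time a pair $(x,R_*x)$ arrives [10]. Arora [1] proposed a multiplicative update whose only state is the estimate. Arora and Sethares [2] reduced this update to a quadratic polynomial in a rank-two matrix, and showed that for step sizes up to $1/2$ the Frobenius error never increases. Their analysis gives no rate of convergence. It also leaves open whether a learner with the same state could do much better by using updates of higher rank, by randomizing, or by giving up stability.

Existing lower bounds address other questions. Hazan, Kale and Warmuth [6] found the optimal regret for adversarial pairs, with no restriction on memory. For noiseless random pairs, the only lower bound we know of is the $n-1$ pairs needed to determine $R_*$. In linear regression, Sharan, Sidford and Valiant [9] proved a bound of order $n\log\log(1/\varepsilon)$ for learners with $n^2/4$ bits, against the $O(n\log(1/\varepsilon))$ samples used by the Kaczmarz method. Counting bits does not help here, since a rotation matrix takes about as much space as $n$ pairs. We restrict the learner by symmetry instead. Rotation invariance is an established source of lower bounds for sparse targets; see [12].

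The first contribution of this paper is a lower bound for all coordinate-free learners that store only their estimate and coordinate-independent data. In even dimensions $n\ge6$, it shows that the update of [2] with a greedy step size has the optimal exponential rate, $1/(n-2)$ per pair. In all even dimensions $n\ge4$, this update with a random start is optimal up to an absolute constant factor, for every $\varepsilon\le1$.

The second contribution concerns odd dimensions. There the classical Cartan–Dieudonné factorization into reflections can be carried out inside $SO(n)$, and it identifies $R_*$ from $n-1$ pairs. For odd $n\ge5$ we show that a learner in our class can beat the rate $1/(n-2)$ only by approaching the largest possible error. In particular, the Lyapunov property of [2] rules out any improvement of the rate from a generic start.

Both lower bounds rest on an inequality, modelled on Newton's shell theorem, for orbits of the group that fixes the observed pair.

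## 2 Online algorithms

Throughout, $n\ge3$, $m=n-2$, and $\|\cdot\|$ is the Frobenius norm. The inputs $x_0,x_1,\dots$ are independent and uniform on the unit sphere, and $y_t=R_*x_t$.

A *learner* holds an estimate $\hat R_t\in SO(n)$ and an auxiliary state $s_t$ in an arbitrary measurable space. It draws $(\hat R_{t+1},s_{t+1})$ from a Markov kernel given $(\hat R_t,s_t,x_t,y_t)$. It is *coordinate-free* if, for all $O_1,O_2\in SO(n)$, the arguments
$$(O_1\hat R_tO_2^T,\ s_t,\ O_2x_t,\ O_1y_t)$$
produce the law of $(O_1\hat R_{t+1}O_2^T,s_{t+1})$.

Thus $s_t$ may hold the time and all past losses, but not a direction in space. Adaptive step sizes, Cayley and polar retractions, isotropic noise and random restarts are allowed. Momentum and stored pairs are not. Some restriction is necessary, since otherwise all the data could be hidden in the digits of $\hat R_t$. Define
$$\tau_\varepsilon=\min\{t:\|\hat R_t-R_*\|\le\varepsilon\},\qquad N(n,\varepsilon)=\inf\ \sup_{R_*,\hat R_0}\mathbb E\,\tau_\varepsilon,$$
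where the infimum is over coordinate-free learners.

Write
$$A_t=\hat R_t^TR_*,\qquad z_t=\hat R_t^Ty_t=A_tx_t,\qquad \hat R_{t+1}=\hat R_tG_t.$$
Then $A_{t+1}=G_t^TA_t$. The error is $\|A_t-I\|$ before the update and $\|A_t-G_t\|$ after it. The update of [1, 2] is
$$G_t=\exp\big(2\eta_t(z_tx_t^T-x_tz_t^T)\big).\tag{1}$$
It turns $x_t$ towards $z_t$ through the angle $2\eta_t\sin\theta_t$, where $\theta_t$ is the angle between them.

If $g\in SO(n)$ fixes $x_t$ and $z_t$, then $O_2=g$ and $O_1=\hat R_tg\hat R_t^T$ leave the learner's arguments unchanged. Hence, given the past and $x_t$,
$$G_t\ \text{and}\ gG_tg^T\ \text{have the same law.}\tag{2}$$
This is the only consequence of the definition that the lower bounds use.

**Lemma 2.1.** *Let $\Sigma\ne0$ be positive semidefinite, with nonzero eigenvalues of even multiplicity. For a unit vector $x$ put $\xi=2x^T\Sigma x/\operatorname{tr}\Sigma$. Then $0\le\xi\le1$. If $x$ is uniform and $0<s<m$, then*
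$$\mathbb E\,\xi=\frac2n,\qquad \mathbb E(1-\xi)^{-s/2}\le\frac m{m-s},\qquad \mathbb E\log(1-\xi)\ge-\frac2m,$$
*with equality when $\Sigma$ has rank two.*

*Proof.* By the spectral theorem, $\xi$ is a convex combination of squared lengths of projections of $x$ on planes. Each such squared length $\zeta$ satisfies $\Pr(1-\zeta\le u)=u^{m/2}$ for $u\in[0,1]$. Integration gives the equalities for $\zeta$, and convexity gives the inequalities for $\xi$. □

The lemma applies to $K^TK$ for skew-symmetric $K\neq0$, and to $(A-I)^T(A-I)$ for $A\in SO(n)\setminus\{I\}$. In the second case we write
$$\xi(A)=2|Ax-x|^2/\|A-I\|^2.$$

## 3 Sample complexity of two updates

Call (1) *greedy* when $\eta_t=\theta_t/(2\sin\theta_t)$, so that $G_t$ is the plane rotation taking $x_t$ to $z_t$. This step size tends to $1/2$ as $\theta_t\to0$. An analogous step is used for subspaces in [13]. The use of logarithmic moments below follows the analysis of the Kaczmarz method in [4].

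**Lemma 3.1.** *Let $n\ge4$ and $0<\varepsilon\le1$. Suppose $A_0+I$ is invertible, and put $K_0=(A_0-I)(A_0+I)^{-1}$. The greedy update satisfies*
$$\mathbb E\,\tau_\varepsilon\le m\big(\log_+(2\|K_0\|/\varepsilon)+18\big).$$
*For even $n\ge4$, it follows that $N(n,\varepsilon)\le m\log(Cn/\varepsilon)$ with an absolute constant $C$.*

*Proof.* We first show that the Cayley transform $K=(A-I)(A+I)^{-1}$ evolves linearly. Let $B=G^TA$ and $P=I-xx^T$. Then $Bx=x$. The matrix $G^T$ is the reflection along $x+z$ followed by the reflection along $x$. So for $v\perp x$,
$$Bv=Av-c(x+z),\qquad c=x^TAv/(1+\cos\theta).$$
Consequently
$$(A+I)(v-cx)=(B+I)v,\qquad (A-I)(v-cx)=(B-I)v+2cx.$$
This gives $PKP(B+I)v=(B-I)v$, which also holds for $v=x$. Therefore $B+I$ is invertible and $K_{t+1}=P_tK_tP_t$.

Let $\Phi(K)=\mathbb E\log|u^TKv|$, where $u,v$ are independent standard Gaussian vectors. A standard normal variable $\gamma$ has $\mathbb E\log|\gamma|>-1$. Conditioning on $v$ and using concavity of the logarithm gives
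$$\log\|K\|-2\le\Phi(K)\le\log\|K\|.$$
Since $K$ is skew-symmetric, $|u^TKv|$ is the area spanned by $u,v$ times a function of their plane. The planes of $(u,v)$ and of $(Pu,Pv)$ are both uniformly distributed. The ratio of the squared areas is $1-\zeta$, with $\zeta$ as in Lemma 2.1. Hence $\Phi(K_t)+t/m$ is a martingale.

Put $Y_t=\varepsilon/(2\|K_t\|)$, and let $T$ be the first time that $Y_t\ge1$. Since $A-I=2K(I-K)^{-1}$, we have $\tau_\varepsilon\le T$. We may assume $T>0$. Optional stopping gives
$$\mathbb E(T\wedge t)/m\le\log(2\|K_0\|/\varepsilon)+2+\mathbb E\log_+Y_{T\wedge t}.$$

To bound the last term, note that $Y_{k+1}=Y_k(1-\xi_k)^{-1/2}$, where $\xi_k=2|K_kx_k|^2/\|K_k\|^2$. For $k<T$, the quantity $Y_k/(1+Y_k)\in[0,1]$ increases by at least $Y_k\xi_k/8$. Thus $\mathbb E\sum_{k<T}Y_k\le4n$. By Lemma 2.1,
$$\mathbb E\log_+Y_{T\wedge t}\le\mathbb E\sum_{k<T}(Y_{k+1}-Y_k)\le\frac{4n}{m-1}\le16.$$
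This proves the first claim.

For the second, spend one step drawing a Haar-distributed estimate. For even $n$, the $n/2$ eigenangles $\phi_i\in[0,\pi]$ of a Haar rotation have intensity $\pi^{-1}(1+2\sum_{1\le j<n/2}\cos^2j\phi)\le n/\pi$ [8, Ch. 3]. Since $\|K_0\|^2\le\sum_i8/(\pi-\phi_i)^2$,
$$\Pr(\|K_0\|>r)\le\frac n\pi\int_0^\infty\min\Big(1,\frac8{r^2\phi^2}\Big)d\phi\le\frac{2n}r.$$
Hence $\mathbb E\log_+\|K_0\|\le\log(2n)+1$. □

In odd dimensions the negative of a reflection is a rotation, and this permits a different update. Keep one sign $\sigma_t$, with $\sigma_0=1$. If $\sigma_tz_t=x_t$, change nothing. Otherwise set
$$u_t=\frac{\sigma_tz_t-x_t}{|\sigma_tz_t-x_t|},\qquad G_t=2u_tu_t^T-I,\qquad\sigma_{t+1}=-\sigma_t.\tag{3}$$
This learner is coordinate-free and takes $O(n^2)$ operations per pair. Its analysis is the usual proof of the Cartan–Dieudonné theorem [3], which also underlies Householder's factorization [7].

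**Lemma 3.2.** *For odd $n$, the update (3) almost surely has $\hat R_t=R_*$ for all $t\ge n-1$. Moreover, $N(n,0)=n-1$.*

*Proof.* The matrix $E_t=\sigma_tA_t$ obeys $E_{t+1}=(I-2u_tu_t^T)E_t$ whenever an update is made. Every fixed vector of $E_t$ is orthogonal to $E_tx_t-x_t$ and so remains fixed. In addition, $E_{t+1}x_t=x_t$. A rank-one change alters rank by at most one. So until $E_t=I$, the rank of $E_t-I$ almost surely falls by exactly one per step.

The initial rank $k$ is even, so $k\le n-1$. At time $k$ we have $E_k=I$ and $\sigma_k=1$, and nothing changes afterwards.

Conversely, if $R_*$ is Haar-distributed, its conditional law given at most $n-2$ pairs has no atoms. No learner is then exact before time $n-1$ with positive probability. □

For even $n$, the same argument finishes in $n$ steps if estimates of determinant $-1$ are allowed. It also does so if the learner may store one extra vector, for a pending reflection. The lower bounds below therefore fail under either relaxation.

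## 4 Averaging over the unobserved directions

Let $n\ge5$. Fix $A\in SO(n)$ and a unit vector $x$ with $z=Ax\ne\pm x$. Put $W=\operatorname{span}(x,z)$ and $V=W^\perp$. Let $g$ be Haar-distributed on $SO(V)$, acting as the identity on $W$. The orthogonal projection on the matrices fixed by conjugation is
$$\Pi M=\mathbb E_g\,gMg^T=M_{WW}\oplus\frac{\operatorname{tr}M_{VV}}m\,I_V .$$
Let $\rho=\|A-\Pi A\|$. This is the radius of an orbit whose points all produce the same observation.

**Lemma 4.1.** *For every orthogonal matrix $G$,*
$$\mathbb E_g\|A-gGg^T\|^{-1/2}\le\|A-\Pi G\|^{-1/2}\le\rho^{-1/2},\tag{4}$$
$$\operatorname{Var}_g\langle A,gGg^T\rangle\le\frac{8\rho^2}{m-1}.\tag{5}$$

*Proof.* Take $X_{ij}=e_ie_j^T-e_je_i^T$, $i<j$, as an orthonormal basis of $\mathfrak{so}(V)$. Let $\nabla$ and $\mathcal L$ be the corresponding gradient and Laplacian on $SO(V)$.

Under conjugation, the kernel of $\Pi$ splits orthogonally into the pieces in the table. On each piece, the sum of the squared actions of the $X_{ij}$ is a scalar $-\lambda$. Every unit $X\in\mathfrak{so}(V)$ acts with squared operator norm at most $\kappa$.

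| piece | $\lambda$ | $\kappa$ |
|---|---|---|
| each of four copies of $V$ | $m-1$ | $1$ |
| skew-symmetric matrices on $V$ | $2(m-2)$ | $2$, or $1$ if $m=3$ |
| traceless symmetric matrices on $V$ | $2m$ | $4$ |

The values of $\lambda$ follow from $\sum X_{ij}^2=-(m-1)I$ and $\sum X_{ij}MX_{ij}=M^T-(\operatorname{tr}M)I$. For $\kappa$, a unit $X$ has nonzero eigenvalues $\pm i\omega_k$ with $\sum\omega_k^2=1$. Its eigenvalues on matrices are sums of two of its eigenvalues on $V$, and an eigenvector is paired with itself only in the symmetric case. In every row, $\lambda\ge\frac32\kappa$ and $\lambda\ge m-1$.

Take unit vectors $v,a$ in one piece, and put $c(g)=\langle v,g\cdot a\rangle$. Then $\mathcal Lc=-\lambda c$. Each $X$ acts skew-symmetrically, so the derivative of $c$ along $X$ is $\langle v-c\,g\cdot a,\,X\cdot g\cdot a\rangle$. Hence $|\nabla c|^2\le\kappa(1-c^2)$.

For $0\le r<1$ let $u(r,c)=(1-2rc+r^2)^{-1/4}$. Differentiation gives $u_{cc}\ge0$ and
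$$r^2u_{rr}+\tfrac32ru_r=\tfrac32cu_c-(1-c^2)u_{cc}.\tag{6}$$
A Laplacian has Haar mean zero, so
$$\lambda\,\mathbb E_g[cu_c]=\mathbb E_g[u_{cc}|\nabla c|^2]\le\kappa\,\mathbb E_g[(1-c^2)u_{cc}].$$
Since $\lambda\ge\frac32\kappa$, the right side of (6) has nonpositive mean. Thus $F(r)=\mathbb E_gu(r,c)$ satisfies $(r^{3/2}F')'\le0$, which gives $F(r)\le F(0)=1$. Fatou's lemma extends this to $r=1$. By scaling, any vectors $v,a$ in one piece satisfy
$$\mathbb E_g|v-g\cdot a|^{-1/2}\le\max(|v|,|a|)^{-1/2}.\tag{7}$$

Now count the range of $\Pi$ as one more piece. Let $b_j$ and $D_j$ be the norms of the components of $A-\Pi G$ and of $A-gGg^T$, and put $b^2=\sum b_j^2$. We may assume $b>0$. On the range of $\Pi$ we have $D_j=b_j$. On the other pieces, (7) gives $\mathbb E_gD_j^{-1/2}\le b_j^{-1/2}$. By convexity,
$$\Big(\sum_j\frac{D_j^2}{b^2}\Big)^{-1/4}\le\sum_{j:\,b_j>0}\frac{b_j^2}{b^2}\Big(\frac{D_j}{b_j}\Big)^{-1/2}.$$
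Taking means proves the first inequality in (4). The second holds because $\Pi$ is an orthogonal projection.

Finally, let $f(g)=\langle A,gGg^T\rangle$. Then $f-\mathbb E_gf$ is a sum of eigenfunctions of $-\mathcal L$ with eigenvalues at least $m-1$. So $\operatorname{Var}f\le\mathbb E_g|\nabla f|^2/(m-1)$. The derivative of $f$ along a unit $X$ is $\langle A-\Pi A,[X,gGg^T]\rangle$, which is at most $2\rho\|X\|=2\sqrt2\,\rho$. This proves (5). □

We next compute $\rho$. Let $U$ be the rotation of $W$ taking $x$ to $z$, through the angle $\theta$. The matrix $B=U^TA$ fixes $x$. In an orthonormal basis beginning with $x,w\in W$, define $p,q\ge0$ by
$$\Pi B=\operatorname{diag}\big(1,\ 1-p,\ (1-q/m)I_V\big).$$
Since $U$ commutes with $g$, we have $\Pi A=U\Pi B$. It follows that $\operatorname{tr}A_{VV}=m-q$ and
$$\rho^2=p(2-p)+q(2-q/m),\qquad \operatorname{tr}A=(2-p)\cos\theta+m-q.\tag{8}$$
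In particular, $\operatorname{tr}B-\operatorname{tr}A=(2-p)(1-\cos\theta)$ lies between $0$ and $|Ax-x|^2$. Therefore
$$(1-\xi(A))\,\|A-I\|^2\le\|B-I\|^2=2(p+q)\le\|A-I\|^2.\tag{9}$$
Also $p\le q$, because Lemma 2.1 gives $4p=2|Bw-w|^2\le\|B-I\|^2$.

For odd $n$, the largest value of $\|A-I\|^2$ on $SO(n)$ is $4(n-1)$. It is attained exactly at the matrices $2uu^T-I$ with $|u|=1$. Define
$$\operatorname{gap}(A)=\sqrt{4(n-1)-\|A-I\|^2}=\sqrt{2(\operatorname{tr}A+m)}.$$

**Lemma 4.2.** *(a) If $\operatorname{tr}A_{VV}\ge0$, then*
$$\rho^{-1/2}\le(1-\xi(A))^{-1/4}\|A-I\|^{-1/2}+1.$$
*(b) If $\operatorname{tr}A_{VV}<0$ and $n$ is odd, then $\rho\ge\operatorname{gap}(A)/2$.*

*Proof.* (a) Put $b=\|B-I\|$. Since $p\le q\le m$, equation (8) gives $\rho^2\ge q\ge b^2/4$. It also gives $\rho^2\ge b^2-(p+q)^2=b^2(1-b^2/4)$. Using the first bound for $b\ge1$ and the second for $b\le1$, we get $\rho^{-1/2}\le b^{-1/2}+1$. Now apply (9).

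(b) The matrix $(2xx^T-I)B$ is a rotation fixing $x$, with parameters $p'=2-p$ and $q'=2m-q\le m$. As before, $p'\le q'$. By (8), $\rho^2\ge q'$ and
$$\operatorname{gap}(A)^2=2(p'\cos\theta+q')\le4q'.\qquad\square$$

For even $n$, the matrix $-A$ is also a rotation, with the same $V$ and $\rho$. Part (a) then always applies to one of $\pm A$. This is where parity enters.

## 5 Lower bounds in even dimensions

The next lemma serves both parities. Let $d(A)=\|A-I\|$ for odd $n$, and $d(A)=\min_\pm\|A\pm I\|$ for even $n$. For $0<\delta\le1$ define
$$M=6n\,\delta^{-1/2},\qquad\Psi(A)=\big(d(A)^{-1/2}+M\big)^2.$$
Write $\mathbb E_t$ for expectation given everything before $x_t$ is drawn.

**Lemma 5.1.** *Let $n\ge5$ and $d(A_t)>0$. If $n$ is odd, suppose also that $\operatorname{gap}(A_t)\ge\delta$. Then every coordinate-free learner satisfies, for $0<s\le\frac12$,*
$$\mathbb E_t\Psi(A_{t+1})^s\le\frac m{m-s}\Psi(A_t)^s,\qquad \mathbb E_t\log\Psi(A_{t+1})\le\log\Psi(A_t)+\frac1m.$$
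*In particular, $d(A_{t+1})>0$ almost surely.*

*Proof.* Put $A=A_t$ and $x=x_t$. Almost surely $Ax\ne\pm x$, so by (2) we may replace $G_t$ by $gG_tg^T$ and average over $g$. For even $n$, this averaged expression is unchanged when $A$ is negated, so we assume $d(A)=\|A-I\|$. Put $Z=(1-\xi(A))^{-1/4}\ge1$. We claim that
$$\mathbb E_t\big[d(A_{t+1})^{-1/2}\,\big|\,x\big]\le Z\,d(A)^{-1/2}+D,\tag{10}$$
where $D=D(x)\ge0$ and $\mathbb ED\le3\delta^{-1/2}$.

For odd $n$, (4) and Lemma 4.2 give this with $D=\sqrt{2/\delta}$.

For even $n$, use
$$d(A_{t+1})^{-1/2}\le\|A-G_t\|^{-1/2}+\|A+G_t\|^{-1/2}.$$
By the parallelogram law, one of $\|A\pm\Pi G_t\|$ is at least $\sqrt n$. So (4) bounds the average of the right side by $\rho^{-1/2}+1$. Applying Lemma 4.2(a) to $A$ or to $-A$ gives (10) with
$$D=2+(1-\xi(-A))^{-1/4}\|A+I\|^{-1/2}.$$
Here $\|A+I\|^2\ge2n\ge12$, so Lemma 2.1 gives $\mathbb ED\le2+\frac87\cdot12^{-1/4}<3$. The claim follows.

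Let $r=2s\le1$ and $Y=d(A)^{-1/2}+M$. Apply Jensen's inequality to (10), and then bound the concave function $y^r$ by its tangent at $ZY$:
$$\begin{aligned}
\mathbb E_t\Psi(A_{t+1})^s&\le\mathbb E\big(ZY+D-M(Z-1)\big)^r\\
&\le Y^r\,\mathbb EZ^r+rY^{r-1}\,\mathbb E\big[Z^{r-1}D-MZ^{r-1}(Z-1)\big].
\end{aligned}$$
We have $Z^{r-1}\le1$ and $Z^{r-1}(Z-1)\ge1-1/Z\ge\xi(A)/4$. The last expectation is therefore at most $3\delta^{-1/2}-M/(2n)=0$. Lemma 2.1 gives $\mathbb EZ^r\le m/(m-s)$, which proves the first inequality.

By Jensen's inequality, the expected increase of $\log\Psi$ is then at most $s^{-1}\log(m/(m-s))$. Letting $s\to0$ proves the second. □

**Theorem 5.2.** *Let $n\ge6$ be even, and consider any coordinate-free learner.*

*(a) Suppose $d(A_0)\ge\delta$, where $0<\delta\le1$. For all $\varepsilon>0$, $t\ge0$ and $0<s\le\frac12$,*
$$\mathbb E\,\tau_\varepsilon\ge(n-2)\log\frac{\delta}{49n^2\varepsilon},\qquad
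\Pr(\tau_\varepsilon\le t)\le\Big(\frac{49n^2\varepsilon}{\delta}\Big)^s\Big(1-\frac s{n-2}\Big)^{-t}.\tag{11}$$
*Almost surely, $\liminf_t t^{-1}\log\|\hat R_t-R_*\|\ge-1/(n-2)$.*

*(b) If $\operatorname{tr}A_0=0$, then $\displaystyle\mathbb E\,\tau_1\ge\frac{n-2}{50}\log\frac{n+1}3$.*

*Proof.* (a) Put $\tau=\tau_\varepsilon$. We have $\Psi(A_0)\le49n^2/\delta$ and $\Psi(A_\tau)\ge1/\varepsilon$. By Lemma 5.1,
$$\mathbb E\log\Psi(A_{\tau\wedge t})\le\log\Psi(A_0)+\mathbb E(\tau\wedge t)/m.$$
We may assume $\mathbb E\tau<\infty$. Since $\log\Psi\ge0$, Fatou's lemma gives the first bound in (11).

The second bound is the maximal inequality for the nonnegative supermartingale $(1-s/m)^t\Psi(A_t)^s$. With $\varepsilon=e^{-at}$, $a>1/m$ and $s$ small, this bound is summable in $t$. The Borel–Cantelli lemma gives the last assertion.

(b) We follow the trace, using the bounded function
$$h(a)=\log(n+1-a)+\log(n+1+a),\qquad|a|\le n.$$
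By Lemma 5.1, almost surely $A_t\ne\pm I$ for all $t$. Fix $A=A_t$, $x=x_t$ and $G=G_t$. After conjugation of $G$ by $g$, the new trace is $f=\langle A,gGg^T\rangle$, with mean $\mu=\langle\Pi A,G\rangle$. Note that
$$2(n\mp\mu)=\mathbb E_g\|A\mp gGg^T\|^2\ge\rho^2.$$
For $y\ge1$ and $y_0>0$,
$$\log\frac y{y_0}\ge1-\frac{y_0}y\ge\frac{y-y_0}{y_0}-\frac{(y-y_0)^2}{y_0}.$$
Take $y=n+1\mp f$ and $y_0=n+1\mp\mu$. With (5), this gives
$$\mathbb E_gh(f)\ge h(\mu)-\frac{32}{m-1}.\tag{12}$$

To bound $\mu$, choose a sign $\sigma$ with $\operatorname{tr}(\sigma A)_{VV}\ge0$. Let $U,p,q$ belong to $\sigma A$, and put $\omega=1-q/m\in[0,1]$. Both of $\pm U^TG$ are rotations, so
$$|\mu|\le\max_{Q\in SO(n)}\big\langle\operatorname{diag}(1,1-p,\omega I_V),\,Q\big\rangle.$$
For any matrix $L$, the maximum of $\langle L,Q\rangle$ over $SO(n)$ is the sum of the singular values of $L$, less twice the smallest if $\det L<0$ [11]. Hence
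$$|\mu|\le n-p-q+2\max(0,p-1-\omega)\le n-p-q+2q/m.$$
Together with (9), this yields
$$n-|\mu|\ge\gamma\,(n-|\operatorname{tr}A|),\qquad\gamma=(1-2/m)(1-\xi(A))(1-\xi(-A)).$$

It follows that $h(\mu)\ge h(\operatorname{tr}A)+\log\gamma$. Indeed, if $|\mu|\le|\operatorname{tr}A|$, then $h(\mu)\ge h(\operatorname{tr}A)$. Otherwise compare $n+1-|\mu|$ and $n+1+|\mu|$ separately with their counterparts.

For $m\ge4$, Lemma 2.1 gives $\mathbb E\log\gamma\ge-7/m$, and $32/(m-1)\le43/m$. So (12) gives
$$\mathbb E_th(\operatorname{tr}A_{t+1})\ge h(\operatorname{tr}A_t)-50/m.$$
Initially $h=2\log(n+1)$. At time $\tau_1$ the trace is at least $n-\frac12$, so $h\le\log(3(n+1))$. Optional stopping completes the proof. □

Lemma 4.1 does not cover $n=4$. A separate argument gives the correct order there.

**Lemma 5.3.** *There is an absolute constant $c>0$ such that $N(4,\varepsilon)\ge c\log(2/\varepsilon)$ for $0<\varepsilon\le1$.*

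*Proof.* Identify $\mathbb R^4$ with the quaternions. Write $Av=\alpha v\bar\beta$, where $\alpha,\beta$ are unit quaternions determined up to a common sign [5]. Put $a=|\operatorname{Im}\alpha|$ and $b=|\operatorname{Im}\beta|$. The function $J(A)=a^{-1/2}+b^{-1/2}$ is invariant under conjugation. Suppose it is finite.

Given $x$, let $\beta'=x\beta\bar x$, $P=\operatorname{Im}\alpha$ and $Q=\operatorname{Im}\beta'$. The direction of $Q$ is uniform in $\mathbb R^3$. Let $\phi$ be its angle with $P$. Since $z\bar x=\alpha\overline{\beta'}$,
$$k:=\operatorname{Im}(z\bar x)=(\operatorname{Re}\beta)P-(\operatorname{Re}\alpha)Q-P\times Q.$$
This gives $|k|\le a+b$ and $|P\times k|=|Q\times k|=ab\sin\phi$.

Let $h$ be uniform on the circle of unit quaternions that commute with $k$. The rotation $gv=hv\bar x\bar hx$ fixes $x$ and $z$. The two quaternions of $g^TAg$ are $\bar h\alpha h$ and $\bar x\bar h\beta'hx$. Each is uniform on a circle of radius
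$$r=\frac{ab\sin\phi}{|k|},\qquad\text{so that}\qquad r^{-1/2}\le J(A)(\sin\phi)^{-1/2}.$$

If $u$ is uniform on a circle of radius $r$, then $\mathbb E|u-f|^{-1/2}\le C_1r^{-1/2}$ for every point $f$. Indeed, $|u-f|\ge|u-u_0|/2$, where $u_0$ is a point of the circle nearest to $f$. Unit quaternions also satisfy $|\operatorname{Im}(\bar fu)|\ge\min_\pm|u\pm f|/\sqrt2$.

The new error matrix $(gGg^T)^TA$ is conjugate to $G^T(g^TAg)$. Since $\mathbb E(\sin\phi)^{-1/2}<\infty$, the bounds above and (2) give $\mathbb E_tJ(A_{t+1})\le C_2J(A_t)$ for an absolute constant $C_2>1$.

Start from $\alpha=\beta=i$, where $J=2$. We have
$$\|A-I\|^2=8(1-\operatorname{Re}\alpha\operatorname{Re}\beta)\ge4\max(a,b)^2,$$
so $J\ge2\sqrt{2/\varepsilon}$ at time $\tau_\varepsilon$. Stopping $\log J$ as in Theorem 5.2(a) gives $\mathbb E\tau_\varepsilon\ge\log(2/\varepsilon)/(2\log C_2)$. □

**Corollary 5.4.** *Let $0<\varepsilon\le1$. With absolute implied constants,*
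$$N(n,\varepsilon)=\Theta\big(n\log(n/\varepsilon)\big)\quad\text{for even }n\ge4,$$
$$N(n,\varepsilon)=(n-2)\big(\log(1/\varepsilon)+O(\log n)\big)\quad\text{for even }n\ge6.$$

*Proof.* Lemma 3.1 gives the upper bounds. For the lower bounds with $n\ge6$, choose $A_0$ of trace zero, so that $d(A_0)=\sqrt{2n}$. Take the larger of the two expectation bounds in Theorem 5.2, with $\delta=1$. For $n=4$, use Lemma 5.3. □

## 6 Stability in odd dimensions

One step before the update (3) becomes exact, its error matrix is $2uu^T-I$, so its error is the largest possible. The next result shows that this cannot be avoided.

**Theorem 6.1.** *Let $n\ge5$ be odd, and consider any coordinate-free learner with $\hat R_0\ne R_*$. Let $0<\delta\le\min(1,\|A_0-I\|)$, and let $\nu$ be the first time that*
$$\|\hat R_t-R_*\|^2>4(n-1)-\delta^2.$$

*(a) For all $\varepsilon>0$, $t\ge0$ and $0<s\le\frac12$,*
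$$\Pr\big(\tau_\varepsilon\le\min(t,\nu)\big)\le\Big(\frac{49n^2\varepsilon}{\delta}\Big)^s\Big(1-\frac s{n-2}\Big)^{-t}.$$

*(b) If the Frobenius error never increases and $\operatorname{gap}(A_0)\ge\delta$, then*
$$\mathbb E\,\tau_\varepsilon\ge(n-2)\log\frac\delta{49n^2\varepsilon}.$$

*(c) Almost surely on $\{\tau_0<\infty\}$, the estimate $\hat R_{\tau_0-1}$ is a farthest point of $SO(n)$ from $R_*$.*

*Proof.* Lemma 5.1 applies at every time before $\nu$. The process $(1-s/m)^t\Psi(A_t)^s$, stopped at $\nu$, is therefore a nonnegative supermartingale. The maximal inequality gives (a).

Under the hypotheses of (b) we have $\nu=\infty$, and the proof of Theorem 5.2(a) applies unchanged.

For (c), condition on a past with $A_t\ne I$ and $\operatorname{gap}(A_t)>0$. Lemma 5.1, with parameter $\min(1,\operatorname{gap}(A_t))$, shows that $A_{t+1}\ne I$ almost surely. Taking the union over $t$ proves (c). □

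By (9), the greedy update never increases the error. Lemma 3.1 then shows that the coefficient $n-2$ in (b) is attained as $\varepsilon\to0$, from every start $A_0\neq I$ without the eigenvalue $-1$.

## 7 Conclusion

For noiseless uniform inputs and coordinate-free learners as defined in Section 2, the greedy form of the Arora–Sethares update has the optimal exponential rate in every even dimension $n\ge6$. In odd dimensions $n\ge5$, from a generic start, it has the optimal rate among learners whose Frobenius error never increases. Without that requirement, $n-1$ pairs give the exact answer, but only by way of the largest possible error. The sharp constant for $n=4$ and the cost of stability for $n=3$ are not determined here.
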